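# Combinatorial Group Testing with Colluding Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Chionas, Kowalski and Krysta showed that a known number $k$ of selfish agents, hidden among $n$, can be revealed in $O(k\log(2n/k))$ rounds by a deterministic algorithm that is an Adversarial Equilibrium (AE). In their algorithm, an agent switches off once it is revealed. We prove that this result does not extend from single deviators even to pairs. For fixed $2\le c<k$, every deterministic algorithm that switches off revealed agents and resists coalitions of size $c$ needs
$$\Omega\big(n^{\max\{1,\,c-3\}/(k-c)}\big)$$
rounds. The exponent is unchanged if revealed agents may stay for $o(\log n)$ further rounds.

We complement this with two algorithms for direct revealing, where an agent is revealed when the feedback announces its id. If revealed agents may stay, $O(k\log(2n/k))$ rounds suffice against all coalitions of up to $k-1$ agents. Thus, for fixed $k$, a stay of $\Theta(\log n)$ rounds is necessary and sufficient for subpolynomial time. If revealed agents leave at once, time linear in $n$ is achievable for fixed $k\ge 2c+3$ and impossible for fixed $k\le 2c-4$.

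## 1 Introduction

*Combinatorial Group Testing (CGT)*, which goes back to Dorfman [1943], asks for a hidden $k$-subset of an $n$-element universe, given limited feedback on its intersections with queries. Chionas et al. [2023b] turned CGT into a game. Each hidden element is an agent that decides which queries to join and wants to be revealed early. An algorithm is an *Adversarial Equilibrium (AE)* if every deviation that helps an agent for some hidden set hurts it for another. For known $k$, their algorithm `BS_Jumps` is an AE with revealing time $O(k\log(2n/k))$, the same order as binary search with obedient agents.

This guarantee concerns one deviator at a time. In the applications proposed in that paper, shared channels and the ordering of block proposers, several ids may well act together. We ask whether the guarantee can be strengthened to coalitions. The answer depends on the *termination rule* of `BS_Jumps`, by which a revealed agent stops participating. We therefore track the *lingering time* $w$, the number of rounds for which an agent may still be used after its id has been announced.

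**Closest related work.** The AE concept is due to Chionas et al. [2023a], who used it for non-adaptive contention resolution (CR). Fiat et al. [2007] and Christodoulou et al. [2014] studied randomized CR equilibria. These papers, like Chionas et al. [2023b], treat unilateral deviations. Park and van der Schaar [2008] study coalition-proof transmission probabilities in a random access game with an intervening manager, in which there is no hidden set to find. We know of no earlier bounds for coalitions in CGT games.

Our solution concept combines AE with coalition deviations in the tradition of Aumann [1959] and Abraham et al. [2006]. We use the version in which no member accepts a loss. Our lower bound has the flavor of the egg-dropping puzzle and of group testing with few positive answers (De Bonis [2016]). Here, however, the budget on informative answers is derived from the incentives.

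Our first algorithm builds on the splitting algorithms of Capetanakis [1979] and Gallager [1978]. We take grim-trigger punishments, and the idea of steering a deviator into a collision with an honest agent, from the analysis of `BS_Jumps`.

**Technical contributions.** Table 1 summarizes the results. Throughout, algorithms are deterministic and $k$ is known.

| Lingering time | Coalition size | Lower bound | Upper bound |
|---|---|---|---|
| $0$ | $c=1$ | $\Omega(\log n)$ ∗ | $O(\log n)$ † |
| $0$ | $2\le c\le (k-3)/2$ | $\Omega(n^{\alpha})$, Thm. 4.1 | $O(n)$, Thm. 4.2 |
| $o(\log n)$ | $2\le c<k$ | $n^{\alpha-o(1)}$, Thm. 4.1 | open for $c>(k-3)/2$ |
| unrestricted | $2\le c<k$ | $\Omega(\log n)$ ∗ | $O(\log n)$ with $w=O(\log n)$, Thm. 3.1 |

Table 1: Maximum revealing time for fixed $k$ under direct revealing, where $\alpha=\max\{1,c-3\}/(k-c)$. Theorem 4.1 also holds for revealing by inference. Entries ∗ and † are from Greenberg and Winograd [1985] and Chionas et al. [2023b], respectively.

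The lower bound rests on one observation. Once $k-c$ agents have left, the remaining $c$ can jointly take over the channel at no risk. An equilibrium must therefore have separated them beforehand, using only $k-c$ successful transmissions. We show that this takes polynomially many rounds, for example $\Omega(n)$ when $k=3$ and $c=2$.

Both algorithms face two kinds of manipulation. A coalition may fake a collision, and we show that some hidden set exposes this. It may also hide a member so that a search ends sooner. We deter this with delays chosen so that ending a search early postpones the last selections. In the second algorithm the delays are enforced by agents who have been identified but not yet selected.

**Applications.** Direct revealing is the success criterion of CR, so all three theorems apply to CR games with collision detection in which a successful packet carries its sender's id. For fixed $k\ge3$ and agents that leave after success, allowing pairs to collude raises the price of stability from a constant to $n^{\Omega(1)}$.

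## 2 The Model and Preliminaries

Let $[n]=\{0,\dots,n-1\}$ and $2\le k<n$. A *configuration* is a set $K\subseteq[n]$ of $k$ *active* agents. In each round some active agents *transmit*, that is, join the query. Everyone then receives the feedback:

- $\emptyset$, if nobody transmits;
- $v$, if only agent $v$ transmits, in which case $v$ is *selected*;
- $\perp$ (a *collision*), if at least two agents transmit.

A *history* $\phi$ is a finite sequence of feedbacks, of length $|\phi|$. An *algorithm* assigns a query $Q(\phi)\subseteq[n]$ to every history, and instructs the active agents in $Q(\phi)$ to transmit next. A run in which everyone obeys is *honest*. A configuration is *compatible* with $\phi$ if its honest run begins with $\phi$. A history is *valid* if some configuration is compatible with it.

We consider two revealing rules. Under *direct revealing*, an agent is revealed when it is first selected. Under *revealing by inference*, as in Definition 1 of Chionas et al. [2023b], it is also revealed once the history is valid and every compatible configuration contains it. The *maximum revealing time* is taken over all active agents in all honest runs. Logarithms are binary.

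### 2.1 Game-theoretic framework for coalitions

A *coalition* is a nonempty set $C$ of active agents, its *members*, who know each other. The other active agents are *outsiders*, and they obey the algorithm. A *deviation* $\sigma$ specifies, for every history, which members transmit. A member *gains* or is *harmed* in a configuration $K\supseteq C$ if $\sigma$ makes its revealing time strictly smaller or strictly larger, respectively, than in the honest run on $K$.

**Definition 1.** An algorithm is a *$c$-resilient AE* if the following holds for every coalition of at most $c$ agents and every deviation. If some member gains in some configuration, then some member is harmed in some configuration.

For $c=1$ this is the $(n,k)$-AE of Chionas et al. [2023b].

**Definition 2.** An algorithm has *lingering time* at most $w$ if, whenever an agent is selected in round $t$ and the first $t$ feedbacks form a valid history, that agent belongs to no query after round $t+w$, whatever the later feedback.

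The termination rule of `BS_Jumps` gives it lingering time $0$.

### 2.2 Preliminaries

The following terms are used for direct revealing. The *honest round* of an agent in $K$ is the round in which the honest run on $K$ selects it.

Fix $C$ and $\sigma$. A valid history $\phi$ is *effective* if some member is still unselected after $\phi$, and $\sigma$ changes the next feedback in some configuration $K\supseteq C$ compatible with $\phi$. We call such a $K$ a *witness*.

If no history is effective, no member gains. If $\phi$ is a shortest effective history, then every compatible $K\supseteq C$ produces $\phi$ under $\sigma$ as well. So we may look for harm in any such $K$, continuing its run from $\phi$. The same holds for runs started at a valid history $\phi_0$ and a shortest effective extension of $\phi_0$.

## 3 Efficient equilibrium with lingering agents

The algorithm is called `Padded_Split`. Divide $[n]$ into at most $k$ consecutive *blocks*, each of size at most $\lceil n/k\rceil$. Put
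$$L=1+\lceil\log\lceil n/k\rceil\rceil,\qquad T=2kL+1.$$

**State.** The agents maintain a suffix $F$ of $[n]$, a prefix $I$ of $F$, and a number $a\in\{0,1,2\}$. All unselected agents lie in $F$, and at least $a$ of them lie in $I$. Initially $F=[n]$, $I$ is the first block, and $a=0$.

**Stages.** A stage lasts exactly $L$ rounds and begins with a *search*. The first search query is $Q=I$. Each later one consists of the first $\lfloor |I|/2\rfloor$ ids of the current $I$. The state changes as follows.

| Feedback | Update | Search |
|---|---|---|
| $\perp$ | $I\leftarrow Q$, $a\leftarrow2$ | continues |
| $\emptyset$ or an id, first query | $F\leftarrow F\setminus Q$, $I\leftarrow$ the part of $F$ in its first block, $a\leftarrow0$ | ends |
| $\emptyset$, later query | remove $Q$ from $F$ and $I$ | continues |
| an id, later query | remove $Q$ from $F$ and $I$, $a\leftarrow1$ | ends |

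The remaining rounds of the stage are *blocked*, meaning that their query is $[n]$.

**Final round.** Stages continue until $k-1$ agents are selected. Suppose the last of these selections occurs in the $\ell$-th round of its stage. Then all further rounds before round $T-\ell$ are blocked, and round $T-\ell$ queries $F$.

**Grim trigger and termination.** If the history becomes invalid, all further queries up to round $T$ are $[n]$. All queries not specified above are empty.

**Lemma 1.** *After a valid history within the stages, with selected set $D$, the compatible configurations are exactly the sets $D\cup R$ with $R\subseteq F$, $|R|=k-|D|$ and $|R\cap I|\ge a$. In an honest run, a stage that starts with an active agent in $I$ selects the smallest unselected agent, and all agents are selected by round $T$.*

*Proof.* The first claim follows from the table by induction. A collision on $Q\subseteq I$ implies the previous constraint on $I$. A valid non-collision on the first query settles that constraint. At later queries $a=2$, so finding zero or one agent in $Q$ leaves at least two or one, respectively, in $I\setminus Q$.

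Each later query reduces $|I|$ to at most $\lceil |I|/2\rceil$, while $a=2$ requires $|I|\ge2$. Hence a valid search ends within $L$ rounds. Search queries are prefixes of $F$, so a search that starts with an active agent in $I$ selects the smallest one.

A stage without a selection exhausts a block. There are therefore at most $2k-1$ stages, and they end before round $T-\ell$. That round selects the last agent. ∎

**Theorem 3.1.** *Under direct revealing, `Padded_Split` is a $(k-1)$-resilient AE. Its maximum revealing time and lingering time are $O(k\log(2n/k))$.*

*Proof.* Both times are at most $T$. Fix a coalition $C$ with $|C|\le k-1$ and a deviation $\sigma$. Since an outsider exists, no member can be selected when the query is $[n]$. In particular:

> (P) A member still unselected after the round in which the history becomes invalid is harmed.

Let $\phi$ be a shortest effective history, with witness $K$ and next query $Q$. We find a configuration in which a member is harmed.

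If the round is blocked, the changed feedback is an outsider's id, and (P) applies. If it is the final round, the last agent is a member and misses its honest round. It remains to consider a search round.

*Case 1: $C\cap Q=\emptyset$.* Then some member transmits, and $|K\cap Q|\le1$.

*Sub-case (a): $F$ contains an outsider.* Choose such an outsider $y_0$, taking the one in $Q$ if there is one. For $y\in Q$, let $K_y=(K\setminus\{y_0\})\cup\{y\}$. By Lemma 1, $K_y$ is compatible with $\phi$. Its only agent in $Q$ is $y$, so under $\sigma$ the feedback is $\perp$ and $I$ becomes $Q$.

Extend this history by answering $\perp$ when some member transmits and $\emptyset$ otherwise. The sets $I$ are nonempty and strictly decreasing, with $a=2$, so the history eventually becomes invalid. Choose $y$ in the last set $I$. Among these queries, $y$ belongs exactly to those answered $\perp$. The constructed history is thus the run of $\sigma$ on $K_y$. No member is selected along this extension, so (P) applies.

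*Sub-case (b): all active agents in $F$ are members.* There are at least two of them, and none is in $Q$. If the feedback is an id, the history is invalid. If it is $\perp$, the search continues inside a set with no active agent, so it cannot end validly. In either event the history becomes invalid with at most one further selection, and (P) applies.

*Case 2: $C\cap Q\ne\emptyset$.* If $|K\cap Q|=1$, that member misses its honest round. Otherwise $\sigma$ turns a collision into a non-collision. The agents of $K\cap Q$ not selected in this round form a nonempty set $J\subseteq C$.

Suppose that no member is harmed in any configuration. The new history excludes the agents of $J$, so it cannot remain valid when one of them is selected. By (P), $J$ consists of a single agent $j$, this agent is the last member to be selected, and the history is valid until then. It follows that $K\cap Q=\{v,j\}$, where $v$ has just been selected.

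In the honest run, the smaller of $v,j$ is selected later in the present stage. The larger is selected in the next stage, or in the final round if these are the last two agents. There are three possibilities.

- *The agents $v,j$ are the last two.* The deviation has decreased $\ell$ and so postponed the final round. All rounds until then are blocked, and $j$ is harmed.
- *Another member is unselected.* It must be selected before $j$, in the next stage at the earliest. The rest of that stage is blocked, so $j$ is harmed.
- *Other unselected agents exist, and all are outsiders.* If none of them has the first id after $Q$, move one there. This preserves compatibility with $\phi$, the present feedback, and the statements above about $v$ and $j$. That outsider belongs to every query of the next stage. So $j$ is not selected in that stage, and is harmed.

Each possibility is a contradiction. ∎

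## 4 Equilibria with departing agents

Section 4.1 shows that the lingering in Theorem 3.1 cannot be avoided. Section 4.2 gives an equilibrium with no lingering.

### 4.1 Equilibrium properties and lower bounds

In this subsection, fix a $c$-resilient AE with $2\le c<k$, lingering time at most $w$, and maximum revealing time $T$. Either revealing rule may be used.

For a history $\phi$, let $D$ be the set of selected ids. Let $F$ be the set of ids that belong to no query whose feedback was a non-collision. A set $B\subseteq F$, of any size, *fits* $\phi$ if the honest run on $D\cup B$ produces $\phi$. So far, ids in $F$ have appeared only in queries that collided. Hence **every superset within $F$ of a fitting set also fits**.

**Lemma 2.** *If $K$ is compatible with $\phi$ and $|D|\ge k-c$, then the honest run reveals all of $K$ by round $|\phi|+c(w+c)$.*

*Proof.* At most $c$ agents are unrevealed after $\phi$. We show that, if there is one, a new agent is revealed within $w+c$ rounds. Repeating this argument proves the lemma.

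Suppose not, and let $C=K\setminus D$. Its members obey the algorithm unless the history extends $\phi$. After $\phi$, they stay silent for $w$ rounds and then transmit one at a time.

Every configuration compatible with $\phi$ contains $D$. So $K$ is the only configuration containing $C$ whose run changes. In $K$, all outsiders are silent after round $|\phi|+w$, and all members are selected by round $|\phi|+w+c$. Members revealed by round $|\phi|$ are unaffected, and all the others gain. This contradicts resilience. ∎

**Lemma 3.** *There is no history with $|D|=k-c$ for which there are disjoint sets $B,X\subseteq F$ such that $|B|=c-2$, $|X|\ge3\cdot2^{c(w+c)}$, and $B\cup\{x,x'\}$ fits for all distinct $x,x'\in X$.*

*Proof.* Suppose there is one, and follow the honest runs on the configurations $D\cup B\cup\{x,x'\}$. At each query $Q$, replace $X$ by the larger of $X\cap Q$ and $X\setminus Q$. In the first case all remaining configurations produce a collision. In the second they all produce the feedback of $D\cup B$. Thus they continue to share one history.

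After $c(w+c)$ rounds we still have $|X|\ge3$. Each $x\in X$ then lies in one compatible configuration and is missing from another, so it is not revealed. This contradicts Lemma 2. ∎

**Theorem 4.1.** *Let $2\le c<k<n$ and $M=3\cdot2^{c(w+c)}+k$. Under either revealing rule, the maximum revealing time $T$ of a $c$-resilient AE with lingering time at most $w$ satisfies*
$$\big(2^{w+1}T\big)^{k-c}>\frac{n}{2M}.\tag{1}$$
*If $c\ge4$, then with $r=c-2$ it also satisfies*
$$\big(2^{w+2}r^2T\big)^{k-c}>\frac{\binom nr}{2nM^{r-1}}.\tag{2}$$
*In particular, for fixed $k$,*
$$T\ge n^{\max\{1,c-3\}/(k-c)}\big/\,2^{O(w+1)}.$$

*Proof.* Put $e=k-c$. For each inequality we assume that it fails, and describe an adversary that builds a history forbidden by Lemma 3. The adversary stops when $|D|=e$ or when $T$ rounds have passed. It distinguishes three kinds of queries.

- *Idle:* $|Q\cap D|\ge2$, or $Q\cap(D\cup F)=\emptyset$. The adversary gives the forced answer, $\perp$ or $\emptyset$ respectively. The sets $D$ and $F$ and the fitting sets do not change.
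- *Assisted:* $Q\cap D=\{u\}$. A fitting set produces $\perp$ if it meets $Q$, and $u$ otherwise.
- *Open:* $Q\cap D=\emptyset$ and $Q\cap F\ne\emptyset$.

Both adversaries maintain the following property, by induction on rounds:
$$|F|\ge M,\quad\text{and some set of size at most $c$ fits.}\tag{$*$}$$
Such a set extends within $F$ to a fitting set of size $k-|D|$, so the history is valid. Definition 2 therefore applies, and at most $ew$ queries are assisted.

While $|D|<e$, there are at least two such extensions, so some active agent is unrevealed. Hence the adversary reaches $|D|=e$ within $T$ rounds. Below we also use $(1-\frac1{2T})^T\ge\frac12$.

*Proof of (1).* The adversary maintains $X\subseteq F$ such that every pair in $X$ fits. Initially $X=[n]$.

At an assisted query, it keeps the larger of $X\cap Q$ and $X\setminus Q$ and answers accordingly. At an open query it acts as follows.

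- If $|X\setminus Q|<|X|/(2T)$, it answers $\perp$ and keeps $X\cap Q$.
- Otherwise it announces any $v\in Q\cap F$ and keeps $X\setminus Q$. Each remaining pair fitted together with $v$ before this round, so the pair fits afterwards.

The second option is used at most $e$ times. If (1) fails, then at all times
$$|X|\ge n\cdot2^{-ew}\cdot\tfrac12\cdot(2T)^{-e}\ge M,$$
which gives $(*)$. At the end, take any $B\subseteq X$ of size $c-2$. The sets $B$ and $X\setminus B$ contradict Lemma 3.

*Proof of (2).* Let $N$ be the number of fitting $r$-sets, and use the potential
$$\Phi=N/|F|.$$
Initially $\Phi=\binom nr/n$. Put $\delta=1/(4T)$. We maintain
$$\Phi\ge M^{r-1}(4r^2T)^{e-|D|}.\tag{3}$$
Since $\Phi\le|F|^{r-1}$ and $r\ge2$, this implies $(*)$.

At an assisted query, the adversary gives the answer produced by at least half of the fitting $r$-sets. As $F$ never grows, $\Phi$ falls by a factor of at most $2$.

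At an open query, let $N_i$ count the fitting $r$-sets with exactly $i$ elements in $Q$. Primes denote values after the round. The adversary uses the first case that applies.

*Case 1: $N_0<\delta N$ and $N_1<\delta N$.* Answer $\perp$. Then $\Phi'\ge(1-\frac1{2T})\Phi$.

*Case 2: $N_0\ge\delta N$.* Announce any $v\in Q\cap F$. Every set counted by $N_0$ still fits, so $\Phi'\ge\delta\Phi$.

*Case 3: $N_1\ge\delta N$.* Some $v\in Q\cap F$ belongs to at least $\delta N/|F|=\delta\Phi$ of the sets counted by $N_1$. Announce $v$. Removing $v$ from these sets gives at least $\delta\Phi$ distinct fitting $(r-1)$-subsets of $F'=F\setminus Q$. By (3) we have $\delta\Phi>1$, and therefore $|F'|\ge r$.

Each of these subsets extends to a fitting $r$-set in $|F'|-r+1\ge|F'|/r$ ways, and each $r$-set arises at most $r$ times. Thus $N'\ge\delta\Phi|F'|/r^2$, that is,
$$\Phi'\ge\Phi/(4r^2T).$$

Assisted queries and Case 1 together reduce $\Phi$ by a factor of at most $2^{ew+1}$. Each new selection reduces it by a factor of at most $4r^2T$. If (2) fails, these estimates maintain (3).

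At the end, take a fitting $r$-set $B$. The sets $B$ and $F\setminus B$ contradict Lemma 3. ∎

For pairs and lingering time $0$, inequality (1) reads
$$T>\frac12\left(\frac{n}{2k+96}\right)^{1/(k-2)}.$$
So for fixed $k\ge3$ and large $n$, `BS_Jumps` is not $2$-resilient. Nor is any algorithm with the same termination rule and time bound.

Theorems 3.1 and 4.1 together determine how long revealed agents must stay.

**Corollary 1.** *Fix $2\le c<k$ and use direct revealing. A $c$-resilient AE with maximum revealing time $n^{o(1)}$ needs lingering time $\Omega(\log n)$. There is one whose lingering time and maximum revealing time are both $O(\log n)$.*

### 4.2 Equilibrium algorithm for an honest majority

Assume $k\ge2c+3$ and direct revealing. The algorithm `Pair_Up` identifies one further agent, called a *guard*, with each selection. The guards are selected last, and they enforce the delays in the meantime.

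Put $p=\lfloor k/2\rfloor$, $T=k^2n$ and $g_0=-1$. All intervals below are intervals of ids. A *blocked* round now queries all ids not yet selected.

**Stages.** Stage $s=1,\dots,p$ occupies rounds $(s-1)n+1,\dots,sn$. Its search queries the open intervals $(g_{s-1},g)$ for $g=n-1,n-2,\dots,g_{s-1}+2$, until the feedback is not a collision. If an agent is selected at the value $g$, the guard is $g_s=g$. The rest of the stage is blocked.

**Closing phase.** The stages are followed by $k(g_1+\dots+g_p)$ blocked rounds. The closing phase then queries $(g_p,n)$ if $k$ is odd, followed in all cases by $\{g_p\},\{g_{p-1}\},\dots,\{g_1\}$.

**Grim trigger and termination.** If the history becomes invalid, all further rounds up to $T$ are blocked. All queries not specified above are empty.

No query contains an id that has already been selected, so the lingering time is $0$.

**Lemma 4.** *In the honest run on $K=\{x_1<\dots<x_k\}$, stage $s$ selects $x_{2s-1}$ in round $sn-x_{2s}$ and sets $g_s=x_{2s}$. Every closing round selects one agent, and all agents are selected by round $T$.*

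*Proof.* By induction, $g_{s-1}=x_{2s-2}$ for $s>1$. The interval $(g_{s-1},g)$ contains at least two active agents when $g>x_{2s}$, and exactly one when $g=x_{2s}$. This gives the claims about the stages and the closing rounds. The total length is at most $pn+kpn+k\le k^2n$. ∎

Just before a valid search queries $(g_{s-1},g)$, compatibility therefore imposes two conditions. The $2s-2$ agents in $[0,g_{s-1}]$ are fixed, and at least two agents lie in $(g_{s-1},g]$.

Now fix a coalition with at most $c$ members. Before the closing phase, and up to and including the first invalid round, at most $p$ agents are selected. At least $k-p-c\ge2$ outsiders are then unselected. In particular, the coalition cannot change the feedback of a blocked round after a valid history.

Call an unselected member *lost* at the end of a round if either

- its honest round has passed, or
- the history is invalid and at least two outsiders are unselected.

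A lost member is harmed. In the second case this is because the two outsiders collide until round $T$.

**Lemma 5.** *Let $|C|\le c$, and let $\phi$ be effective for $(C,\sigma)$, with the next round a search round of stage $s$. There is a configuration $K\supseteq C$ compatible with $\phi$ whose run, continued from $\phi$ under $\sigma$, has a round $t$ such that:*

1. *some member is lost at the end of round $t$;*
2. *the history before round $t$ is valid;*
3. *the closing query $\{g_s\}$ has not been asked in rounds $1,\dots,t$.*

*Proof.* We use downward induction on $s$, for all coalitions and deviations at once. Let $Q=(g_{s-1},g)$ be the next query and let $K$ be a witness. By compatibility, $K\cap Q\ne\emptyset$.

*Case 1: $K\cap Q=\{v\}$.* If $v\in C$, it misses its honest round and is lost. Otherwise $C\cap Q=\emptyset$ and some member transmits. Replacing $v$ by any $y\in Q$ preserves compatibility. Follow $\sigma$ along the continuation in which every search query collides.

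- Suppose some member transmits at every remaining search query. Take $y=g_{s-1}+1$. All these queries do collide, including the last one, $\{y\}$. The history is then invalid.
- Otherwise, let $g'<g$ be the first value at which no member transmits, and take $y=g'$. The earlier queries contain $y$ and collide. The query $(g_{s-1},g')$ returns $\emptyset$, which is invalid after a collision on $(g_{s-1},g']$.

No member is selected meanwhile, so a member is lost.

*Case 2: $|K\cap Q|\ge2$.* The deviation produces a non-collision. The agents of $K\cap Q$ not selected in this round form a nonempty set $J\subseteq C$. If the new history $\phi^+$ is invalid, they are lost. Assume that it is valid. Then some $v\in Q$ has been selected, $g_s=g$, and there are at least $k-2s$ ids above $g$.

If $g$ is an outsider, then $K$ has at least three agents in $(g_{s-1},g]$, and so fewer than $k-2s$ above $g$. Move this outsider to an unused id above $g$. This changes neither compatibility with $\phi$ nor the present feedback. We may thus assume that $g\in C$ or $g\notin K$.

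*Sub-case (a): $|J|\ge2$ or $g\in C$.* The set $J\cup\{g\}$ contains two members, and no valid extension of $\phi^+$ selects either of them before the closing query $\{g\}$. It suffices to make the history invalid before that query, with two outsiders unselected. At most one of the two members can be selected in the first invalid round, and the other is then lost.

Move the outsiders above $g$ to the smallest ids above $g$ that are not in $C$. If the history becomes invalid before the closing phase, we are done, so suppose it does not.

The later stages select $p-s$ agents above $g$. There are $k-p-s$ closing queries before $\{g\}$. They are nonempty disjoint intervals above $g$ that avoid those selected agents. But $K$ has fewer than $k-2s$ agents above $g$. Hence one of these queries, say $Z$, contains no active agent, and the history becomes invalid no later than the round of $Z$.

By the placement of the outsiders, all of them lie below $Z$. The closing queries proceed downwards, so no outsider has been selected in the closing phase by then. At least two outsiders remain unselected, as required.

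*Sub-case (b): $J=\{j\}$ and $g\notin K$.* The algorithm now treats $g$ as active in place of $j$. Let $C^*=(C\setminus\{j\})\cup\{g\}$. From $\phi^+$ on, let $\sigma^*$ be $\sigma$ with $g$ taking the role of $j$.

To each configuration $K^*\supseteq C^*$ compatible with $\phi^+$, associate
$$K'=(K^*\setminus\{g\})\cup\{j\}.$$
Such configurations exist, for instance $K^*=(K\setminus\{j\})\cup\{g\}$. Each $K'$ contains $C$, is compatible with $\phi$, and leads from $\phi$ to $\phi^+$ under $\sigma$. We make two comparisons.

- *Honest runs.* The guards of $K'$ and $K^*$ agree except in stage $s$, where they are $\max\{v,j\}$ and $g>\max\{v,j\}$. By Lemma 4, the later stages have identical selections at identical times. The closing phase has at most $k$ rounds, so on $K'$ it ends before it begins on $K^*$.
- *Deviating runs.* From $\phi^+$ on, the runs of $(K',\sigma)$ and $(K^*,\sigma^*)$ have the same feedback until $j$ and $g$, respectively, are selected. If that happens before the closing query $\{g\}$, both histories are invalid.

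Suppose $(C^*,\sigma^*)$ has an effective extension of $\phi^+$ that is followed by a search round. Take a shortest one. It belongs to a later stage, so induction provides a configuration $K^*$ and a round $t$ as in the lemma. This round also precedes the closing query $\{g\}$. By the second comparison, the run on $K'$ is the same through round $t$, up to renaming $g$ as $j$. By the first, the lost member's counterpart has an honest round on $K'$ that is no later. So that counterpart is lost as well.

Suppose instead that there is no such extension, which is always so for $s=p$. Take any $K^*$. Its run under $\sigma^*$ has the honest feedback until the closing phase. In the run on $K'$, agent $j$ is therefore unselected at the end of the last round before that phase. By the first comparison its honest round has passed, so it is lost. ∎

**Theorem 4.2.** *For $k\ge2c+3$ and direct revealing, `Pair_Up` is a $c$-resilient AE with lingering time $0$ and maximum revealing time at most $k^2n$.*

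*Proof.* Lemma 4 gives the time bound. Consider a shortest effective history for a coalition of size at most $c$. The next round is not blocked. If it is a search round, Lemma 5 yields a harmed member.

Otherwise it is a closing round $t$. If the agent due in round $t$ is a member, that agent is harmed. If it is an outsider $y$, the changed feedback is a collision, which is invalid.

If two outsiders are unselected, the remaining members are lost. If $y$ is the only one, the agent due in round $t+1$ is a member. Since $y$ transmits again in that round, this member is harmed. ∎

The exponent $(c-3)/(k-c)$ in Theorem 4.1 exceeds $1$ exactly when $k\le2c-4$. This locates the threshold for linear time.

**Corollary 2.** *Fix $2\le c<k$, and require direct revealing and lingering time $0$. A $c$-resilient AE with maximum revealing time $O(n)$ exists if $c\le(k-3)/2$, and does not exist if $c>(k+3)/2$.*

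## 5 Discussion and further directions

For a fixed number $k\ge3$ of agents, no deterministic algorithm combines logarithmic time, immediate departure of selected agents, and resilience to pairs. Under direct revealing, we determined the necessary lingering time up to a factor depending only on $k$. Without lingering, we determined the largest coalition that permits linear time up to an additive constant.

Several questions remain open.

- For $w=0$ and small coalitions, the exponent is not settled. For pairs and fixed $k\ge7$, it lies between $1/(k-2)$ and $1$.
- For $w=0$ and $c<k<2c+3$, we do not characterize when resilient equilibria exist at all.
- Our algorithms are analyzed only for direct revealing. Under inference, an agent that has already been identified can hand its own round to a partner at no cost, so further ideas seem necessary.

## References

I. Abraham, D. Dolev, R. Gonen and J. Halpern. Distributed computing meets game theory: robust mechanisms for rational secret sharing and multiparty computation. *PODC*, 2006.

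R. J. Aumann. Acceptable points in general cooperative $n$-person games. *Contributions to the Theory of Games IV*, 1959.

J. Capetanakis. Tree algorithms for packet broadcast channels. *IEEE Transactions on Information Theory*, 1979.

G. Chionas, B. S. Chlebus, D. R. Kowalski and P. Krysta. Adversarial contention resolution games. *IJCAI*, 2023a.

G. Chionas, D. R. Kowalski and P. Krysta. Combinatorial group testing with selfish agents. *NeurIPS*, 2023b.

G. Christodoulou, K. Ligett and E. Pyrga. Contention resolution under selfishness. *Algorithmica*, 2014.

A. De Bonis. Constraining the number of positive responses in adaptive, non-adaptive, and two-stage group testing. arXiv:1606.03200, 2016.

R. Dorfman. The detection of defective members of large populations. *Annals of Mathematical Statistics*, 1943.

A. Fiat, Y. Mansour and U. Nadav. Efficient contention resolution protocols for selfish agents. *SODA*, 2007.

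R. G. Gallager. Conflict resolution in random access broadcast networks. *AFOSR Workshop in Communication Theory and Applications*, 1978.

A. G. Greenberg and S. Winograd. A lower bound on the time needed in the worst case to resolve conflicts deterministically in multiple access channels. *Journal of the ACM*, 1985.

J. Park and M. van der Schaar. Stackelberg contention games in multiuser networks. arXiv:0810.0745, 2008.
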